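# Properly Learning Univariate GMMs Requires Quasi-Polynomial Time, Even Without Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ Gaussians on the line can be learned in polynomial time if the hypothesis may be a piecewise polynomial, or a mixture with $\widetilde O(k)$ components. Can it be learned in polynomial time with $k$ components? Assuming the randomized Exponential Time Hypothesis, we show that it cannot, even when the samples come exactly from the model. For every fixed $\gamma>0$, no algorithm running in time $k^{o(\log k/(\log\log k)^3)}$ finds a mixture with $k+k^{1-\gamma}$ components at total variation distance $k^{-\gamma}$. The number of samples is restricted only by the running time. The same bound holds for model selection. This proves the hardness conjecture of Liu, Li and Moitra for Gaussian mixtures, already in the noiseless case. The main ingredient is a multiscale mixture that cannot spare any component, yet absorbs small smooth perturbations with quasi-polynomially small error.

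## 1 Introduction

A mixture model is usually fitted for the sake of its components. They stand for subpopulations, and their number is often the quantity of interest. This motivates *proper learning*: given samples from a Gaussian mixture model with at most $k$ components (a $k$-GMM), find a $k$-GMM within total variation distance $\epsilon$. On the line, $\widetilde O(k/\epsilon^2)$ samples suffice.

The known algorithms for arbitrary univariate mixtures each make a concession. (1) Some output a piecewise polynomial [CDSS14, ADLS17]. (2) Some recover the parameters, which can take exponentially many samples [MV10]. (3) Some are proper but take time exponential in $k$ [AJOS14, DK14, LS17]. (4) Some use extra components: $O(k/\epsilon^3)$ in [BSZ15], and $k\,\mathrm{polylog}(k/\epsilon)$ in the work of Liu, Li and Moitra [LLM22]. The last paper conjectures that learning and model selection become hard when no extra components are allowed. It also points out that the existence of a $\mathrm{poly}(k/\epsilon)$-time proper learner is open even without noise.

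The noiseless case presents a particular obstacle. A reduction must simulate samples from a $k$-GMM without knowing its components. Against a learner that draws $(k/\epsilon)^{100}$ samples, the simulation must be far more accurate than $\epsilon$. Mixtures are that hard to identify only when their components are crowded, and crowding usually means that some components are redundant at accuracy $\epsilon$. The learner could then spend those components on bypassing the reduction. So we ask: can a mixture conceal information to superpolynomial accuracy while needing all of its components at polynomial accuracy? We show that it can.

### 1.1 Hardness of learning and model selection for GMMs

The randomized Exponential Time Hypothesis (rETH) states that for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $2^{cn}$. Algorithms read samples to finite precision and output rational parameters.

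Say that an algorithm *learns to accuracy $\epsilon=\epsilon(k)$* if, given $k$ and independent samples from any univariate $k$-GMM, it outputs with probability $2/3$ a GMM within total variation distance $\epsilon$ that has at most $(1+\epsilon)k$ components. This includes all proper learners.

**Theorem 1.1.** *Assume rETH and fix $0<\gamma<1/2$.*

1. *No algorithm learns to accuracy $k^{-\gamma}$ in time $k^{o(\log k/(\log\log k)^3)}$.*
2. *No algorithm learns to accuracy $\exp(-(\log k)^{1/2+\gamma})$ in time $\mathrm{poly}(k)$.*

**Theorem 1.2.** *Assume rETH and fix $0<\gamma<1/2$. Given $k$ and samples from a univariate $2k$-GMM, no algorithm running in time $k^{o(\log k/(\log\log k)^3)}$ decides whether the distribution is a $k$-GMM or is $k^{-\gamma}$-far from every GMM with at most $k+k^{1-\gamma}$ components.*

Both follow from an unconditional reduction. In positive 1-in-3 SAT, each clause lists three variables, exactly one of which must be true. By sparsification [IPZ01] and the standard linear-size reduction [Sch78], rETH excludes time $2^{o(n)}$ for instances with at most $n$ variables and $n$ clauses.

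**Theorem 1.3.** *Let $L=\Theta(\sqrt n\log^{3/2}n)$. From such an instance we can compute, in time $2^{O(L)}$, numbers $k,\epsilon$ with $k/\epsilon\le 2^{O(L)}$ and a univariate $2k$-GMM $f$ with the following properties.*

1. *If the instance is satisfiable, then $f$ is $2^{-\Omega(n)}$-close to a $k$-GMM.*
2. *If it is unsatisfiable, then $f$ is $\epsilon$-far from every $k$-GMM.*

*Moreover, $f$ has mass at most $2^{-n}$ outside $[-P,P]$, where $P=4n^9$.*

**Remark.** We prove no matching upper bound. Our results also leave open the use of $(1+\gamma)k$ components for constant $\gamma$.

### 1.2 Related work

**Learning mixtures of Gaussians.** The proper learner of Li and Schmidt [LS17] runs in time $(k\log 1/\epsilon)^{O(k^4)}+\widetilde O(k/\epsilon^2)$. Recent advances include fast improper estimators in Hellinger distance [CL26] and sharp proper estimators for location mixtures with fixed $k$ [HC26].

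**Lower bounds.** The statistical query and cryptographic lower bounds of [DKS17, BRST21, GVV22] concern density estimation in growing dimension. Density estimation is easy on the line, so our argument has to use the form of the hypothesis. The univariate lower bound of [MV10] concerns parameter recovery.

**Techniques.** Counting sign changes of Gaussian mixtures through the heat equation is central to [KMV10, MV10]. Zhang and Zhang [ZZ26] use it to bound how many moments of one Gaussian a mixture can match, which is close to the reason our clusters are rigid. Gaussian quadrature supplies hard instances in [DKS17, WY18]; we use a version for Chebyshev systems, following [KS66]. Our intermediate problem resembles polynomial reconstruction [GRS00], and encoding satisfiability by congruences is classical [SM73, MA78].

## 2 Technical overview

Write $\phi_t$ for the density of $N(0,t)$, and $\phi=\phi_1$. A *Gaussian sum* is a function $M=\sum_i w_i\phi_{t_i}(\cdot-\mu_i)$ with $w_i>0$. It has $|M|$ terms and mass $\sum_i w_i$. A *source of variance $t$* is a function $(a+bx)\phi_t(x-\mu)$ with real $a,b$.

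### 2.1 Interpolation

We first show that it is hard to fit a short Gaussian sum to prescribed values on a finite set $X$. Wide components represent an integer polynomial that encodes an assignment, and narrow components test its values. Only $O(L)$ bits of precision are needed.

Away from $X$, the interpolant depends on the assignment. We therefore add a *mask*, a mixture whose parameters can be adjusted to cancel this dependence.

### 2.2 Well-conditioned case

The mask is built from tight clusters of $g$ Gaussians. A component can create only *two* sign changes, but it has *three* parameters, and we exploit this discrepancy.

We construct a cluster that differs from a single source by essentially the Hermite function of degree $2g+1$. This *ripple* has the largest possible number of sign changes, so it certifies that all $g$ components are needed. It is concentrated on $|x|\le\sqrt{4g}$. Small changes to the parameters, however, generate Hermite functions of degree nearly $3g$, which reach nearly to $\sqrt{6g}$. If we tile the line by cells of radius $\sqrt{5g}$, small perturbations can be absorbed everywhere, while the ripples nearly vanish at the cell boundaries.

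### 2.3 Stacking scales

One layer of clusters reduces a small perturbation by a factor $e^{-\Omega(g)}$. We stack $\Theta(g/\log g)$ layers at decreasing scales, for a total factor $e^{-\Omega(g^2/\log g)}$. The ripples of each layer stay visible at the cell boundaries of all finer layers. A single count of sign changes then certifies every component, at accuracy $e^{-O(g\log g)}$.

### 2.4 Simulating the samples

**Proof of Theorems 1.1 and 1.2.** Take $f,k_1,\epsilon_1$ from Theorem 1.3, and put
$$F(x)=\frac1J\sum_{j=0}^{J-1}f(x-10Pj),\qquad k=Jk_1.$$
Choose $J$ so that $\epsilon=\epsilon(k)\le c\epsilon_1/k_1$ for a small constant $c$. For the first accuracy in Theorem 1.1 we can take $\log k=\Theta(L)$, and for the second $\log k=o(n)$. The running times in question are then $2^{o(n)}$.

If the instance is satisfiable, $F$ is $2^{-\Omega(n)}$-close to a $k$-GMM. Conversely, suppose a GMM $M$ has at most $(1+\epsilon)k\le k+J/2$ components and $d_{\rm TV}(M,F)\le3\epsilon$. We show that the instance is satisfiable.

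Call the intervals of radius $P$ and $5P$ about $10Pj$ the *core* and the *region* of copy $j$, and call their difference its *margin*. Assign a component to this copy if its mean is within $3P$ of the center and its standard deviation is at most $P$. For an assigned Gaussian, the mass outside the core is at most a constant times the mass in the margin. For any other Gaussian, the same is true of the mass inside the core.

At least $J/(2k_1+2)$ copies are assigned at most $k_1$ components. On the region of one of them, $\int|JM-JF|=O(k_1\epsilon)$. Its assigned components therefore approximate $f$ within $O(k_1\epsilon+2^{-n})<\epsilon_1$, after translation and normalization. So the instance is satisfiable.

Now run the learner on samples from $F$, stopping at its time bound. In the satisfiable case, the $2^{o(n)}$ samples have joint distribution $o(1)$-close to that of samples from an exact $k$-GMM. Check the number of output components, and estimate $d_{\rm TV}(M,F)=\mathbb E_{x\sim F}(1-M(x)/F(x))_+$ within $\epsilon$. Accepting when the estimate is at most $2\epsilon$ decides satisfiability in time $2^{o(n)}$. The same simulation proves Theorem 1.2. ∎

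### 2.5 Parameters and paper organization

Throughout, $n$ is sufficiently large, and
$$g=\lceil\sqrt{n\log n}\,\rceil,\qquad L=\lceil g\log g\rceil,\qquad K=2^L,\qquad\zeta=K^{-2}.$$
We also use parameters
$$K\ll1/\zeta'\ll H\ll\Gamma\ll B\ll1/h\ll1/h'\ll1/r\ll1/\ell\ll1/\epsilon_0,$$
where each is a sufficiently large constant integer power of its predecessor. All of them, and every $g^{O(g)}$, are $K^{O(1)}$.

Section 3 treats interpolation, Section 4 constructs one cluster, and Section 5 proves Theorem 1.3. Section 6 collects the classical tools.

## 3 Hardness of Interpolation Using Gaussians

Let $\Xi=n^7$.

**Theorem 3.1.** *We can compute a set $X\subset[0,\Xi+1]$ of $\mathrm{poly}(n)$ points at mutual distance $\Omega(h')$, values $0<y(x)\le H$ on $X$, and an integer $k_0=\mathrm{poly}(n)$ with the following properties.*

1. *If the instance is satisfiable, some Gaussian sum $M_0$ with $|M_0|\le k_0$ has $|M_0-y|\le\zeta'$ on $X$. Its terms have height at most $H^2$, means in $[-L\Xi,L\Xi]$, and standard deviations between $\Omega(h')$ and $\Xi$.*
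2. *If a Gaussian sum $M$ with $|M|\le k_0$ and mass at most $B$ has $|M-y|\le\zeta$ on $X$, then the instance is satisfiable.*

### 3.1 Encoding an Assignment

**Lemma 3.2.** *For an even $m$ with $2\le m\le L$, and each $\xi\in\{1,\dots,\Xi\}$, we can compute a set*
$$Y_\xi=\Big\{c_*+\sum_{i=0}^m\beta_ic_i:\beta_i\in\{0,1\}\Big\},$$
*where $c_*$ and $c_i\ge1$ are integers depending on $\xi$ with $|c_*|+\sum c_i\le K$, such that the following hold.*

1. *If the instance is satisfiable, there are $p(\xi)\in Y_\xi$ and a Gaussian sum $V$ with $|V(\xi)-p(\xi)|\le e^{-\Omega(L^2)}$ for all $\xi$. The sum has mass at most $K$ and at most $L^2+1$ terms, with variance $\Xi^2$ and means in $[-L\Xi,L\Xi]$.*
2. *If a polynomial $p$ of degree less than $L$ has $p(\xi)\in Y_\xi$ for at least $n^5/3$ consecutive $\xi$, then the instance is satisfiable.*

**Proof.** Let $d=\lceil\sqrt n\rceil$ and index the variables as $x_{a,i}$ with $a,i\in[d]$. Choose distinct primes $q_{a,j}\in(n,2n]$ for $a\in[d]$ and $j\in[3]$. There are two kinds of tests on an integer value $p(\xi)$.

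- For the variable $x_{a,i}$, let $Q=q_{a,1}q_{a,2}q_{a,3}$. At points $\xi\equiv i\pmod Q$, require $p(\xi)\equiv0$ or $1\pmod Q$.
- For a clause $(x_{a_j,i_j})_{j\le3}$, let $Q=\prod_jq_{a_j,j}$. At points with $\xi\equiv i_j\pmod{q_{a_j,j}}$ for all $j$, require the three residues of $p(\xi)$ to be $(\beta_1,\beta_2,1-\beta_1-\beta_2)$ for some bits $\beta_1,\beta_2$.

Restrict each test further to its own residue class modulo a fixed power of two in $[3n,6n]$. No point then receives two tests, and every test recurs with period $O(n^4)$. The remaining points receive the trivial test, with $Q=1$.

By the Chinese remainder theorem, the residues allowed by a test are the values of an affine function of at most two bits. To obtain $Y_\xi$, subtract a constant multiple of $Q$ and add generators $Q,2Q,4Q,\dots$, until there are $m+1=O(d\log n)$ in total. A negative generator is made positive by complementing its bit. Every element of $Y_\xi$ passes the test. Also, $Y_\xi$ contains all passing integers between $0$ and any desired bound $n^{O(d)}=K^{o(1)}$.

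Given a satisfying assignment, interpolation modulo each prime gives $p\in\mathbb Z[x]$ of degree less than $d$, with coefficients $n^{O(d)}$, such that $p(i)\equiv x_{a,i}\pmod{q_{a,j}}$. It passes every test. Write $p=\tilde p*\phi_{\Xi^2}$, where $\tilde p$ is again a polynomial with coefficients $n^{O(d)}$. Adding a multiple of $\prod q_{a,j}$ of size $n^{O(d)}$ makes both polynomials positive on $[-L\Xi,L\Xi]$.

Restricting $\tilde p$ to this interval changes the convolution by $e^{-\Omega(L^2)}$ on $[0,\Xi]$. By Carathéodory's theorem, a sum of $L^2+1$ of these Gaussians has the same mass and the same first $L^2$ Taylor coefficients at zero. Cauchy's estimate on $|z|\le2\Xi$ bounds the additional error by $O(K2^{-L^2})$. This proves the first part.

For the second part, $p$ is integer-valued, and hence an integer combination of the $\binom\xi j$ with $j<L$. So $p\bmod q$ has period $q$ for each prime $q>L$. All tests occur in the given range. The variable tests define a Boolean assignment, and the clause tests show that it is satisfying. ∎

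### 3.2 A Switch Made of One Gaussian

Let $G_0(u)=3e^{-u^2/100}$ and $G_1(u)=3e^{-(u-1)^2}$. The function $G_0-G_1-1$ is positive at $\pm4$, and negative at $1$ and near $\pm\infty$. Fix four points $u_1<\dots<u_4$ where it changes sign, and put $v_a=G_0(u_a)$. Then
$$G_\beta(u_a)+\beta=v_a\qquad(\beta\in\{0,1\},\ a\le4).$$
We have $v_1\ne v_4$, since otherwise $(u_1+u_4)/2$ would be the mean of both Gaussians.

**Claim 3.3.** *Let $G$ be a positive multiple of a Gaussian density, let $s\in\mathbb R$, and let $\tau$ be sufficiently small. Suppose $|G(u_a)+s-v_a|\le\tau$ for all $a$. Then $s$ is within $O(\tau)$ of $0$ or $1$, and $G(u)=O(e^{-u^2/200})$.*

**Proof.** Put $\lambda_a=\prod_{b\ne a}(u_a-u_b)^{-1}$. Third divided differences annihilate quadratics, so $\sum\lambda_a=0$ and $\sum\lambda_a\log G(u_a)=0$. The minimum $v_*>1$ of the $v_a$ is attained at exactly one index. For $s<v_*$ define
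$$\Phi(s)=\sum_a\lambda_a\log(v_a-s).$$
This function is unbounded near $v_*$, and it vanishes at $0$, $1$ and $-\infty$. Its derivative is a polynomial of degree at most two divided by $\prod(v_a-s)$. By Rolle's theorem that polynomial has one root in $(-\infty,0)$ and one in $(0,1)$. Thus $0$ and $1$ are the only zeros of $\Phi$, both are simple, and $|\Phi(s)|=\Theta(1/|s|)$ as $s\to-\infty$.

The given $s$ is at most $v_*+\tau$. It cannot be close to $v_*$, because exactly one term of $\sum\lambda_a\log G(u_a)$ would then be large. Hence $|\Phi(s)|=O(\tau/(1+|s|))$, and $s=\beta+O(\tau)$ for a bit $\beta$. The quadratic $\log G$ then has coefficients within $O(\tau)$ of those of $\log G_\beta$. ∎

### 3.3 Completing the Proof of Theorem 3.1

For each $\xi$, place *junctions* at $\xi_i=\xi+3ih$ for $0\le i\le m$. Set
$$T_0=K^2+c_*+\sum_{i\text{ odd}}c_i,\qquad T_i=2K^2\ \ (0<i<m),\qquad T_m=K^2.$$
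Because $m$ is even,
$$Y_\xi=\Big\{\sum_{i=0}^m(-1)^i(T_i+\beta_ic_i):\beta_i\in\{0,1\}\Big\}.\tag{1}$$
At each junction prescribe the four values $y(\xi_i+h'u_a)=T_i+c_iv_a$. For $1\le i\le m$, prescribe the value $H$ at the two *inner points* $\xi_{i-1}+h$ and $\xi_{i-1}+2h$. These points form $X$. Let $k_0=(2m+1)\Xi+L^2+1$.

**Part 1.** Start with $V$ from Lemma 3.2, and choose bits that represent $p(\xi)$ in (1). The equations
$$p(\xi)+a_i+a_{i+1}=T_i+\beta_ic_i\quad(0\le i\le m),\qquad a_0=a_{m+1}=0,\tag{2}$$
then have a solution with $a_i=K^2+O(LK)$ for $1\le i\le m$.

Between $\xi_{i-1}$ and $\xi_i$ add a *link*: the Gaussian with value $a_i$ at both junctions and value $H-p(\xi)$ at both inner points. Its height is at most $H^{9/8}$, and its variance is $\Theta(h^2/\log H)$. At distance at least $h$ outside this interval it is $O(K^4/H)$. At each junction add the switch $c_iG_{\beta_i}((x-\xi_i)/h')$.

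The only errors on $X$ come from the error and variation of $V$, the tails of links and switches, and the variation of links across a switch. Our choice of parameters makes their sum at most $\zeta'$.

**Part 2.** The *zone* of a junction is the open interval of radius $h/4$ about it. The zone of a link is $[\xi_{i-1}+h/4,\xi_i-h/4]$. We first show that every zone contains a mean of $M$.

Uniformly in $t$, we have $|\phi_t'(x)|=O(x^{-2})$. So the terms with means outside a junction zone vary in total by $O(Bh'/h^2)\le\zeta$ across its four points. Since $v_1\ne v_4$, the zone contains a mean.

A term with mean outside a link zone is no larger at an inner point than at a prescribed point of one of the two adjacent junctions. Such terms contribute $O(K^2)$ in total at each inner point. This is less than $H/2$, so the link zone also contains a mean.

Select one term for each zone. At most $L^2+1<n^2$ terms remain. Divide $[\frac12,\Xi+\frac12)$ into $n^2$ windows of length $n^5$, and take a window containing no mean of a remaining term. Let $V$ now be the sum of all terms with means outside this window. At complex points within $n^5/16$ of the middle half of the window, each of their densities has modulus at most one. Thus $|V|\le B$ there.

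Apply Claim 3.3 at a junction in the window, after subtracting $T_i$ and dividing by $c_i$. The terms other than its switch sum to $T_i+\beta_ic_i+O(\zeta)$ at $\xi_i$, and the switch is negligible at all other junctions.

Next let $G$ be the term in a link zone of the window. It equals $H-O(K^2)$ at both inner points and is $O(K^2)$ at both junctions. Since $\log G$ is quadratic,
$$\frac{G(\xi_i)}{G(\xi_{i-1})}=\Big(\frac{G(\xi_{i-1}+2h)}{G(\xi_{i-1}+h)}\Big)^3=1+O(K^2/H).$$
By log-concavity, $G$ is $O(K^4/H)$ at all other junctions.

For $\xi$ in the middle half, (2) therefore holds up to $O(\zeta)$, with $V(\xi)$ in place of $p(\xi)$ and the link values as the $a_i$. Taking the alternating sum shows that $V(\xi)$ is within $O(L\zeta)$ of an integer $p(\xi)\in Y_\xi$. By Cauchy's estimate, the $L$-th finite differences of these integers are at most
$$O(2^LL\zeta)+B\,L!\,(16/n^5)^L<1.$$
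So they vanish, and Lemma 3.2 applies. ∎

## 4 Well-Conditioned Case: A Single Cluster

Let $R=\sqrt{5g}$, and let $\psi_j$ be the $L^2$-normalized Hermite functions.

**Lemma 4.1.** *Let $0<\eta\le g^{-3}$. There are a Gaussian sum $C(x)=\kappa^{-1}\sum_{i=1}^gw_i\phi(x-\eta z_i)$ and a source $S$ of variance at most $2$ with the following properties, where $\rho=C-S$.*

1. *With constants independent of $\eta$,*
$$|z_i|=O(g),\quad g^{-O(g)}\le w_i\le O(g),\quad\prod_{j\ne i}|z_i-z_j|\ge g^{-O(g)},\quad\kappa=\eta^{2g+1}g^{\pm O(g)}.$$
2. *We have $|\rho|\le2$ everywhere, and $|\rho(x)|\le e^{-x^2/50}$ for $|x|\ge R$.*
3. *There are $2g+2$ disjoint intervals of length $1/g$ in $(-R,R)$ on which $\rho$ has alternating signs and $|\rho|\ge g^{-1/3}$.*

**Proof.** In this proof let $d=2g+1$. Let $y_1<\dots<y_d$ be $\eta$ times the zeros of $\psi_d$. They include $0$, and $|y_a|\le3\eta\sqrt g$.

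*A quadrature rule.* We find $c<z_1<\dots<z_g$ and $\tilde w_i>0$ such that the functional
$$\Lambda(U)=\int(z-c)U(z)\phi(z)\,dz-\sum_i\tilde w_iU(z_i)$$
annihilates every $e^{y_az}$.

Put $u(z)=(e^{y_az})_{a\le d}$. The closed convex cone generated by these vectors consists of the nonnegative combinations of them and of the coordinate vectors $e_1,e_d$. Since $\int u\phi$ is an interior point, $\int(z-c)u\phi$ lies in the cone for very negative $c$. It does not for $c>0$, as one coordinate equals $-c$. Take the largest possible $c$, and write
$$\int(z-c)u\phi=\sum_i\tilde w_iu(z_i)+b_1e_1+b_de_d\tag{3}$$
with distinct $z_i$, $\tilde w_i>0$ and $b_1,b_d\ge0$.

Suppose only $g'<g$ nodes exceed $c$. By Fact 6.2, some combination $U$ of the first $2g'+2$ exponentials has a simple zero at $c$, double zeros at these nodes, and elsewhere the sign of $z-c$. Its coefficient of $e^{y_1z}$ is nonpositive, and that of $e^{y_dz}$ is zero. Pairing its coefficients with (3) gives a positive left side and a nonpositive right side. Hence at least $g$ nodes exceed $c$.

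The vector (3) lies on the boundary of the cone. A supporting functional gives a nonzero combination $U\ge0$ with a double zero at every node. A combination of $j$ real exponentials has at most $j-1$ zeros. So there are exactly $g$ nodes and all coefficients of $U$ are nonzero, which forces $b_1=b_d=0$.

*Size estimates.* We apply $\Lambda$ to further combinations from Fact 6.2. Up to a constant, each is a polynomial with prescribed zeros times $e^{\theta(z)}$, where $\theta(0)=0$ and $|\theta'|\le1$.

Taking double zeros at all nodes shows that $c$ is the mean of a density of the kind in Claim 6.3. Taking simple zeros at $c,z_i$ and double zeros at the other nodes shows the same for $z_i$. Hence $|c|,|z_i|=O(g)$, and $\sum\tilde w_i=-c=O(g)$. Omitting the zero at $z_i$ gives
$$\tilde w_i(z_i-c)\prod_{j\ne i}(z_i-z_j)^2e^{\theta(z_i)}=\int(z-c)^2\prod_{j\ne i}(z-z_j)^2e^\theta\phi\ge e^{-O(g)}.$$
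This gives the lower bounds on weights and separation in part 1, with $w_i=\tilde w_ie^{\eta^2z_i^2/2}$.

*The ripple.* Use Fact 6.2 with exponents $y_1,\dots,y_d,y$ and zeros $c,z_1,z_1,\dots,z_g,z_g$. Write $I(y,z)$ for its positive factor, and $I_0$ for the factor with $y$ and $z$ omitted. Then $I_0=\Theta(1)$ and
$$\Lambda(e^{yz})=\frac{Q(y)}{d!\,I_0}\prod_a(y-y_a),\qquad Q(y)=\int(z-c)^2\prod_i(z-z_i)^2I(y,z)\phi(z)\,dz.$$
Claim 6.3 gives $Q(0)=g^{\pm O(g)}$. Since $|\partial_y\log I|\le|z|+O(g)$, the same claim and Jensen's inequality give $|\log(Q(y)/Q(0))|=O(g|y|+y^2)$.

On the other hand, $\Lambda(e^{yz})=(y-c)e^{y^2/2}-\sum\tilde w_ie^{yz_i}$. Substitute $y=\eta x$ and multiply by $\phi(x)$. For a suitable $\kappa=\eta^dg^{\pm O(g)}$ and $S(x)=\kappa^{-1}(\eta x-c)e^{\eta^2x^2/2}\phi(x)$, we obtain
$$\rho(x)=-\psi_d(x)\,Q(\eta x)/Q(0).$$
The last ratio is $1+o(1)$ on $[-R,R]$ and $e^{o(x^2)}$ outside. For $x^2\ge5g$, Fact 6.4 gives $\psi_d(x)^2\le2e^{-x^2/20}$. Parts 2 and 3 follow from this and the other bounds in Fact 6.4. ∎

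We next vary the variances as well as the weights and means.

**Lemma 4.2.** *Let $\eta=g^{-C_0}$ for a sufficiently large constant $C_0$. There is $\alpha\ge g^{-O(g)}$ with the following property. For every signed measure $\nu$ on $[-R,R]$ of total variation $\|\nu\|\le\alpha$, some Gaussian sum $C'$ with $g$ terms satisfies*
$$C'=C+\nu*\phi+e*\phi_{1/100},\qquad|e(x)|\le\|\nu\|\exp(-\Omega(g)-|x|).$$

**Proof.** Remove $1/100$ from all variances, leaving $s=0.99$. Until we choose $\alpha$, implied constants do not depend on $C_0$.

Expand $\phi_s(x-u)$ in the functions $\psi_j(x/\sqrt s)$. By Fact 6.4, the squared coefficients are, up to a constant, Poisson probabilities with mean $u^2/(2s)\le2.53g$. They are $e^{-\Omega(j)}$ for $j>2.8g$. Fact 6.4 also gives $|\psi_j(x)|\le e^{O(\sqrt j)-|x|}$ for $j\ge1$. Truncating and changing basis, we get
$$\nu*\phi_s=\sum_{j\le2.8g}b_j\phi_s^{(j)}+e_1,\qquad|b_j|\le g^{O(g)}\|\nu\|,$$
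where $e_1$ obeys the required bound.

For parameters $\vartheta=(w_i,z_i,t_i)_{i\le g}$, define $m_j(\vartheta)$ by
$$\sum_jm_j(\vartheta)u^j=\sum_iw_ie^{-z_iu+t_iu^2/2}.$$
Then
$$\sum_iw_i\phi_{s+\eta^2t_i}(x-\eta z_i)=\sum_j\eta^jm_j(\vartheta)\phi_s^{(j)}(x).$$
At the parameters of $C$, where $t_i=0$, the Jacobian of $(m_0,\dots,m_{3g-1})$ is a rescaled confluent Vandermonde matrix with $g$ triple nodes. By Hermite interpolation and part 1 of Lemma 4.1, its inverse has norm $g^{O(g)}$. The second derivatives are $e^{O(g)}$ within distance one.

Choose $\alpha=\eta^{3g}g^{-C_1g}$ with $C_1$ sufficiently large. The quantitative inverse function theorem lets us increase $m_j$ by $\kappa b_j\eta^{-j}$ for $j\le2.8g$, leaving the other $m_j$ with $j<3g$ unchanged. The parameters move by at most
$$\Delta=g^{O(g)}\eta^{-2.8g}\kappa\|\nu\|,$$
so the weights and variances remain positive.

It remains to bound the terms with $j\ge3g$. Cauchy's estimate on $|u|=\sqrt j/g$ shows that $m_j$ changes by at most $(O(g)/\sqrt j)^j\Delta$. By Cramér's inequality, $|\phi_s^{(j)}(x)|\le2^j\sqrt{j!}\,e^{-x^2/4}$. After division by $\kappa$, these terms contribute at most
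$$g^{O(g)}\eta^{0.2g}\|\nu\|e^{-x^2/4},$$
which is small enough when $C_0$ is large. ∎

## 5 Hardness of Properly Learning GMMs: Full Version

### 5.1 Building Blocks

Take $X,y,k_0$ from Theorem 3.1. Define a target and a tolerance by
$$f_0(x)=\sum_{p\in X}y(p)e^{-(x-p)^2/2r^2},\qquad W(x)=\frac\zeta4+\Gamma\Big(1-\sum_{p\in X+P\mathbb Z}e^{-(x-p)^2/2r^2}\Big).$$
Thus $W$ is about $\zeta/4$ on $X$ and about $\Gamma$ away from it, and $\zeta/5\le W\le2\Gamma$. On the strip $|\operatorname{Im}z|\le r$,
$$|W'(z)|=O(\Gamma/r)\le\zeta\ell^{-1/3}.\tag{4}$$
In particular, $\log W$ is $\ell^{-1/2}$-Lipschitz on the real line.

Let $D=\lfloor g/(20\ln g)\rfloor$, $\ell_j=\ell g^{-2j}$ and $\sigma_j=\ell_j/(2R)$. For $1\le j\le D$, divide $[-P/2,P/2)$ into *cells* of length $\ell_j$. In a cell of level $j$ with center $c$, place the cluster
$$g^jW(c)\,C\big(\pm(x-c)/\sigma_j\big).$$

We choose the orientations inductively. At the same time we construct sets $X_j\subset\ell_{j+1}\mathbb Z$ of points whose assigned signs alternate around the circle $\mathbb R/P\mathbb Z$. Let $X_0$ consist of the points $i\ell$, with signs $(-1)^i$.

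Consider consecutive points of $X_{j-1}$ with signs $\varsigma,-\varsigma$. The first and last intervals in part 3 of Lemma 4.1 have opposite signs. So we can orient every level-$j$ cluster between the two points to make its ripple begin with $-\varsigma$ and end with $\varsigma$. In each of its $2g+2$ intervals, choose a multiple of $\ell_{j+1}$ and give it the sign of the ripple. Adding these points to $X_{j-1}$ gives an alternating set $X_j$.

Let $N=K^{O(1)}$ be the total number of cells. Let $\mathbf C$ be the sum of the clusters, and $\mathbf S$ the corresponding sum of the $N$ copies of $S$. Put
$$f=f_0+\mathbf C,\qquad k=k_0+gN.$$
The mass of $f$ is at least $K^{-O(1)}$ and at most $1+O(DP\Gamma g^D\|C\|_1)\le B/2$. We normalize only at the end.

**Lemma 5.1.** *If the instance is satisfiable, some Gaussian sum $M$ with $|M|\le k$ has $\|M-f\|_1\le2^{-\Omega(n)}$.*

**Proof.** Take $M_0$ from Theorem 3.1. We adjust the mask to supply $f_0-M_0$. Write this difference as $\nu_1*\phi_{\sigma_1^2}$ by reducing all variances by $\sigma_1^2$. Let
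$$\widetilde W(x)=W(x)e^{-(|x|-P/4)_+/\Xi}.$$
We claim that $|\nu_1|\le(\alpha/K)\widetilde W$. Within distance $r$ of a point $p\in X$,
$$|\nu_1(x)|\le O(\zeta')+H\big(1-e^{-(x-p)^2/2r^2}\big)\le O(\zeta'/\zeta+H/\Gamma)\,W(x).$$
Elsewhere in $[-P/4,P/4]$ we have $|\nu_1|\le H^3$ and $W\ge\Gamma/3$. Outside this interval, the claim follows from Gaussian decay.

Suppose the residual before level $j$ is $\nu_j*\phi_{\sigma_j^2}$, where $|\nu_j|\le\alpha_j\widetilde W$ and $\alpha_j\le\alpha/K$. Discard the part of $\nu_j$ outside $[-P/2,P/2)$, at a cost of $K^{O(1)}e^{-n^2}$ in $L^1$. In the coordinates and normalization of a cell with center $c$, the part in that cell has total variation
$$O\big(R\alpha_j\widetilde W(c)/(g^jW(c))\big)\le\alpha.$$
Lemma 4.2 absorbs it. What remains is the convolution of $\phi_{\sigma_j^2/100}$ with a function bounded by
$$e^{-\Omega(g)}\alpha_j\widetilde W(c)\,e^{-|x-c|/\sigma_j}.$$
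Sum over the cells, using $\sigma_{j+1}^2<\sigma_j^2/100$ and the slow variation of $\log\widetilde W$. The new residual has the required form, with $\alpha_{j+1}=e^{-\Omega(g)}\alpha_j$.

After $D$ levels the total error is $K^{O(1)}e^{-\Omega(gD)}=2^{-\Omega(n)}$, because $gD=\Theta(n)$ and $L=o(n)$. ∎

### 5.2 Structural Properties

Now let $M$ be any Gaussian sum with $|M|\le k$ and $\|M-f\|_1\le\epsilon_0$. In this subsection all Gaussian sums and sources are periodized modulo $P$, which does not increase $L^1$ distances. Write $Z(u)$ for the number of sign changes of $u$ around the circle.

We will add auxiliary functions $s$ to $M-f_0-\mathbf S$. Call a point $i\ell\in X_0$ *lost* for $s$ if $(-1)^is(i\ell)<W(i\ell)/L^2$.

**Claim 5.2.** *Suppose $s$ is $K^{O(1)}$-Lipschitz, $|s|\le2W$, and $\lambda$ points are lost. Then*
$$Z(M-f_0-\mathbf S+s)\ge(2g+2)N+|X_0|-2\lambda.$$

**Proof.** First consider $\mathbf C-\mathbf S+s$. A point $x\in X_j$ is a cell boundary at every level after $j$. By Lemma 4.1 and (4), the ripples of cells whose interiors avoid $x$ contribute
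$$O(g^De^{-g/10})W(x)=O(e^{-g/20})W(x).$$
So at points of $X_0$ that are not lost, $s$ determines the sign.

At $x\in X_j\setminus X_{j-1}$, the ripple of its own cell has size at least $g^{j-1/3}W(x)/2$. Earlier levels and $s$ contribute only $O(g^{j-1})W(x)$. Thus every point of $X_D$ that is not lost has its assigned sign, with margin $K^{-O(1)}$.

The function is $K^{O(1)}$-Lipschitz, so half this margin persists on disjoint intervals of length $K^{-O(1)}$. By the choice of $\epsilon_0$, adding $M-f$ preserves the sign somewhere in each interval. Finally, $|X_D|=(2g+2)N+|X_0|$, and deleting a point removes at most two sign changes. ∎

Choose $T\in[L^2\ell^2,2L^2\ell^2]$ at distance at least $L^2\ell^2/(4k)$ from every variance in $M$. Write
$$M=M_<+M^\circ*\phi_T,\qquad f_0=f_0^\circ*\phi_T,\qquad b=M^\circ-f_0^\circ,$$
where $M_<$ consists of the terms of variance less than $T$. Then $M^\circ$ is a Gaussian sum, and $|b|,|b'|\le K^{O(1)}$.

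If $s=s_0*\phi_T$, the function in Claim 5.2 is $(b+s_0)*\phi_T+M_<-\mathbf S$. By Lemma 6.1 it has at most $Z(b+s_0)+2|M_<|+2N$ sign changes. Whenever the claim applies, we therefore have
$$2gN+|X_0|-2\lambda\le Z(b+s_0)+2|M_<|.\tag{5}$$
We use this inequality twice. The first use shows that no component of the mask can be spent elsewhere.

**Lemma 5.3.** *We have $|M^\circ|\le k_0$.*

**Proof.** Let $\omega=\pi/\ell$ and $s_0(x)=e^{\omega^2T/2}W(x)\cos\omega x$. The factor $e^{\omega^2T/2}$ is at least $e^{L^2}$, whereas $b/W$ and its derivative are $K^{O(1)}$. So $b+s_0$ has exactly one zero near each zero of the cosine, and no others. That is, $Z(b+s_0)=|X_0|$.

Shifting the contour of integration gives
$$s(x)=\operatorname{Re}\Big[e^{i\omega x}\int W(x+i\omega T+u)\phi_T(u)\,du\Big].$$
Since $\omega T=O(L^2\ell)$, inequality (4) shows that $s$ is $K^{O(1)}$-Lipschitz and that $|s-W\cos\omega x|\le W/10$. No point is lost. Now (5) gives $|M_<|\ge gN$. ∎

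The second use shows that the mask cannot absorb a perturbation larger than $W$.

**Lemma 5.4.** *The set where $|b|>W$ has measure at most $\mathrm{poly}(n)\,\ell$.*

**Proof.** Each of $b\pm W$ is a constant plus at most $k_0+2|X|$ sources. By Lemma 6.1, each has at most $Z_0=2k_0+4|X|$ sign changes. The set in question is therefore covered by $O(Z_0)$ arcs on which $|b|>W$ except at finitely many points. It suffices to bound the length of one such arc.

Suppose its length is at least $10mL^2\ell$ for an integer $m\ge1$. Choose $m$ subarcs whose lengths and mutual distances are at least $L^2\ell$. Give them endpoints in $(\mathbb Z+\frac12)\ell$, and make the first and last points of $X_0$ in each subarc negative. Let $s_0=-W$ on the subarcs and $s_0=W$ elsewhere. The functions $b+s_0$ and $b+W$ have the same sign almost everywhere, so $Z(b+s_0)\le Z_0$.

A point of $X_0$ is at least $\ell/2$ from the nearest jump of $s_0$, and at least $L^2\ell/2$ from every other jump. Since $\sqrt T=\Theta(L\ell)$, the smoothed function $s$ has the sign of $s_0$ there, with size $\Omega(W/L)$. The other hypotheses of Claim 5.2 follow from (4).

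The lost points are thus the positive points inside the subarcs and the negative points outside them. There are $|X_0|/2-m$ of these. By (5),
$$2gN+2m\le Z_0+2k,$$
so $m\le Z_0/2+k_0=\mathrm{poly}(n)$. ∎

### 5.3 Finishing the Proof

**Lemma 5.5.** *If a Gaussian sum $M$ has $|M|\le k$ and $\|M-f\|_1\le\epsilon_0$, then the instance is satisfiable.*

**Proof.** Return to the real line. Outside $[-P/2-1,P/2+1]$, the mass of $M$ is at most $2\epsilon_0$, and so that of $M^\circ$ is at most $4\epsilon_0$. On $[-P/4,P/4]$, periodization therefore changes $b$ by more than $\zeta/8$ only on a set of measure $O(\epsilon_0/\zeta)\le\ell$.

Combine this set with the set in Lemma 5.4. Because $|X|\,\mathrm{poly}(n)\,\ell<\sqrt\ell$, there is a shift $0\le\tau\le\sqrt\ell$ such that $X+\tau$ avoids both. For $p\in X$ we have $W(p+\tau)\le\zeta/3$ and $|f_0^\circ(p+\tau)-y(p)|\le\zeta/8$. Hence
$$|M^\circ(p+\tau)-y(p)|\le\zeta\qquad\text{for all }p\in X.$$
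The translated sum has mass at most $B$, and at most $k_0$ terms by Lemma 5.3. Theorem 3.1 applies. ∎

**Proof of Theorem 1.3.** Normalize $f$ to have mass one and take $\epsilon=\epsilon_0/(2B)$. It has $gN+|X|\le2k$ components, and $k/\epsilon=K^{O(1)}$. All means lie in $[-P/2,P/2]$ and all standard deviations are at most $r$, which gives the tail bound. Lemmas 5.1 and 5.5 give the two cases. The running time is justified next. ∎

### 5.4 Implementation of Computations

The only step that is not explicit is finding the cluster. Any parameters satisfying the conclusions of Lemma 4.1 will do, since nothing else was used later.

Search over $w_i,z_i,c,\kappa$, with $S$ of the form given in that proof, $|c|=O(g)$, and intervals centered at rational approximations to the extrema of $\psi_{2g+1}$. For $|x|\ge g$, part 2 follows from part 1. For $|x|\le g$, replace the exponentials by Taylor polynomials of degree $\mathrm{poly}(g)$. The proof leaves a constant factor of slack in each inequality, so errors $2^{-\mathrm{poly}(g)}$ are harmless.

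We obtain a formula over the reals with $O(g)$ free variables, one universal variable, and $\mathrm{poly}(g)$ polynomials of degree and coefficient length $\mathrm{poly}(g)$. A bounded solution of such a formula can be approximated to $\mathrm{poly}(g)$ bits in time $g^{O(g)}$ [Ren92].

The switch points are fixed zeros of an explicit analytic function. They and all remaining parameters can be evaluated to $q$ bits in time $\mathrm{poly}(K,q)$. So we can evaluate $f$ and sample from it at any precision the learner requests.

## 6 Basic Tools

### 6.1 Counting Sign Changes

Convolution with the periodized Gaussian does not increase the number of sign changes of a bounded function on the circle, ignoring null sets [Pól33, MSW59].

**Lemma 6.1.** *Let $u_0$ be bounded and piecewise continuous on the circle. If $u$ is $u_0*\phi_T$ plus $m$ periodized sources of variance less than $T$, then $Z(u)\le Z(u_0)+2m$.*

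**Proof.** The count $Z$ is lower semicontinuous under uniform convergence, so we may assume that the variances are distinct. Run the heat flow from $u_0$. Insert each source, as a combination of $\delta_\mu$ and $\delta_\mu'$, when the remaining time equals its variance.

An insertion is the limit of replacing the current function, on a shrinking arc about $\mu$, by a step function with two values and the appropriate mass and first moment. This adds at most three sign changes. Since the cyclic count is even, it adds at most two. After any further smoothing the limit is uniform. ∎

### 6.2 Exponential Sums with Prescribed Zeros

For $y,z\in\mathbb R^m$, let $I(y;z)=\mathbb E\exp(\sum_{a,b}|U_{ab}|^2y_az_b)$, where $U$ is a Haar unitary matrix. The Harish-Chandra–Itzykson–Zuber formula [HC57, IZ80] states that
$$\det[e^{y_az_b}]=I(y;z)\prod_{a<b}(y_b-y_a)(z_b-z_a)\Big/\prod_{j<m}j!.$$
Expanding along the last column, and taking limits for repeated $z_b$, gives the following. The derivative bounds hold because $(|U_{ab}|^2)$ is doubly stochastic.

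**Fact 6.2.** *For distinct real $y_1,\dots,y_m$ and any real $z_1,\dots,z_{m-1}$, the function*
$$z\mapsto I(y;z_1,\dots,z_{m-1},z)\prod_{b<m}(z-z_b)$$
*is a linear combination of the $e^{y_az}$. Its coefficient of $e^{y_mz}$ is*
$$(m-1)!\,I(y_1,\dots,y_{m-1};z_1,\dots,z_{m-1})\Big/\prod_{a<m}(y_m-y_a).$$
*Also $I>0$, $|\partial_{z_b}\log I|\le\max_a|y_a|$ and $|\partial_{y_a}\log I|\le\max_b|z_b|$.*

### 6.3 Polynomials with Gaussian Weights

**Claim 6.3.** *Let $q$ be a monic real polynomial of degree at most $g+1$, and let $|\theta(z)|\le|z|$. Then $\int q^2e^\theta\phi\ge e^{-O(g)}$. Under the density proportional to $q^2e^\theta\phi$, we have $\mathbb Ee^{s|z|}\le e^{O(g+s^2)}$ for $s\ge0$, and hence $\mathbb E|z|=O(g)$.*

**Proof.** Gaussian hypercontractivity gives $(\int q^4\phi)^{1/2}\le3^{g+1}\int q^2\phi$. By Cauchy–Schwarz, $\int q^2e^{s|z|}\phi\le e^{O(g+s^2)}\int q^2\phi$. A second application gives
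$$\int q^2e^{-|z|}\phi\ge\Big(\int q^2\phi\Big)^2\Big/\int q^2e^{|z|}\phi\ge e^{-O(g)}\int q^2\phi.$$
Finally, $\int q^2\phi\ge(\deg q)!\ge1$. ∎

**Fact 6.4** (see [Sze75]). *The Hermite functions have the following properties.*

1. *We have $|\psi_j|\le1$ and $|\psi_j'|=O(\sqrt{j+1})$. By Mehler's formula at parameter $1/2$, also $\psi_j(x)^2\le2^je^{-x^2/3}$.*
2. *The $j$ zeros and $j+1$ local extrema of $\psi_j$ lie in $|x|\le\sqrt{2j+1}$. The extreme values alternate in sign and have size $\Omega((j+1)^{-1/4})$.*
3. *We have $e^{-(x-u)^2/2}=\pi^{1/4}e^{-u^2/4}\sum_j(u/\sqrt2)^j\psi_j(x)/\sqrt{j!}$.*
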